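# A Sharp Threshold at $p=2$ for the $L_p$-Optimality of Crossing Swords Triangulations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many simplices are needed to interpolate the product $xy$ over a box when the error is measured in $L_p$, $0<p<\infty$. For the maximum error, Bärmann, Burlacu, Hager and Kutzer introduced the *crossing swords* scheme, an asymptotic $\sqrt5/2$-approximation algorithm. We determine how far this scheme can be improved for each finite $p$. For $p\le2$, it is exactly optimal whenever its number of simplices is divisible by four, and it is within one simplex of the optimum for every accuracy. For each $p>2$, its asymptotic approximation ratio is a number $\Gamma_p>1$, which is given by a scalar equation and tends to $\sqrt5/2$ as $p\to\infty$. Both statements rest on a classification of the triangles of given area on which linear interpolation of an indefinite quadratic form has the smallest $L_p$-error.

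**Keywords** Bilinear functions · Piecewise linear interpolation · Optimal triangulations · Sharp constants

**Mathematics Subject Classification** 41A05 · 41A44 · 65D05 · 90C20 · 90C59

## 1 Introduction

We consider piecewise linear (pwl.) interpolations $f$ of $F(x,y)=xy$ on triangulations of a box. The crossing swords scheme of Bärmann et al. [3] cuts the box into rectangles of equal area and draws both diagonals in each. Its authors showed that the result is optimal for the maximum error if every simplex must have an axis-parallel edge. They conjectured that this restriction can be dropped [3, Conjecture 3.15].

We ask for which error measures the restriction can indeed be dropped. The natural scale is that of the $L_p$-errors. It contains the volume between the graphs of $f$ and $F$ ($p=1$), the least-squares error ($p=2$) and, as a limit, the maximum error.

**Contribution.** Let
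$$B_p:=\int_0^1 t^p(1-t)^p\,dt,\qquad \kappa_p:=\Big(\frac{B_p}{p+1}\Big)^{1/p},$$
so that $\kappa_1=1/12$ and $\kappa_2=1/\sqrt{90}$. For $0<p\le2$, we prove that every triangulation of the unit box with $N$ simplices has $L_p$-error at least $\kappa_p/N$. Crossing swords attains this bound whenever $4$ divides $N$. For $p<2$, we also list all triangulations that attain it.

For every $p>2$, we construct triangulations that are asymptotically smaller than crossing swords by a factor $\Gamma_p>1$, and we show that no larger factor is possible. Hence the $L_p$-version of the conjecture holds if and only if $p\le2$.

The main step is Theorem 3.7, which identifies the best single simplices for all $0<p<\infty$. For $p<2$, they are exactly the simplices of a rectangle cut by both diagonals. For $p>2$, they have no axis-parallel edge. The proof uses an integral formula for the error, which confines the remaining candidates to two curves, and a monotonicity analysis along these curves.

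**Literature Review.** For the maximum error, Pottmann et al. [10] found the optimal simplices for interpolating $xy$. Atariah et al. [1] and Burlacu et al. [4] obtained sparser triangulations of the plane, in the same norm, by giving up interpolation at the nodes.

For definite quadratic forms, the optimal triangles are known for all $p\ge1$. They are equilateral in the metric of the form, see Babenko et al. [2] and Chen [6]. In particular, their shape does not depend on $p$. For $p=2$, the error of any quadratic form can be integrated in closed form. This approach goes back to Nadler [9], see also [5, 10], and the case $p=2$ of Theorem 3.7 is not new.

For $C^2$-functions, Mirebeau [8] expresses the asymptotically optimal $L_p$-error through the optimal value of the single-simplex problem; see also the survey [7]. For indefinite forms, we are not aware of an earlier determination of this value, or of the optimal simplices, for any $p\notin\{2,\infty\}$.

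**Structure.** Section 2 fixes the notation. In Sect. 3.1, we compute the error on one simplex, and in Sect. 3.2 we minimize it. Sections 3.3 and 3.4 give the consequences for crossing swords when $p\le2$ and $p>2$, respectively. Section 4 concludes. Two inequalities are proved in the appendices.

## 2 Piecewise Linear Interpolations and Their $L_p$-Error

Throughout, $0<p<\infty$, a *simplex* is a nondegenerate triangle in $\mathbb R^2$, and $A(\cdot)$ denotes area.

**Definition 2.1** A *triangulation* $\mathcal T$ of a polygon $P$ is a finite set of simplices with union $P$, any two of which are disjoint or meet in a common vertex or edge. Its *pwl. interpolation* $f$ is affine on each simplex and equals $F$ at all vertices. We call $E:=f-F$ the *error function*.

**Definition 2.2** The *$L_p$-error* of $\mathcal T$ is $\varepsilon_p(\mathcal T):=\big(\int_P|E|^p\big)^{1/p}$.

**Definition 2.3** The *edge product* of an edge from $(x,y)$ to $(x',y')$ is $(x-x')(y-y')$, as in [4]. A *sword* is an isosceles simplex with an axis-parallel base. Equivalently, its edge products are $a,0,-a$ for some $a>0$.

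## 3 $L_p$-Optimal Triangulations for the Interpolation of $xy$ Over Box Domains

A map $(x,y)\mapsto(\mu x+x_0,\nu y+y_0)$ multiplies both areas and $|E|$ by $|\mu\nu|$, cf. [3, Lemma 3.3]. It therefore suffices to treat the unit box $U:=[0,1]^2$.

**Problem 1** *Given $\varepsilon>0$, find the least number $N_p(\varepsilon)$ of simplices in a triangulation $\mathcal T$ of $U$ with $\varepsilon_p(\mathcal T)\le\varepsilon$.*

### 3.1 The Error on a Single Simplex

Let $T$ be a simplex with area $A$ and barycentric coordinates $\lambda_1,\lambda_2,\lambda_3$. Let $q_i$ be the edge product opposite to the $i$-th vertex, and put $h:=(q_1+q_2+q_3)/2$. Direct expansion gives the standard identities
$$E=q_1\lambda_2\lambda_3+q_2\lambda_1\lambda_3+q_3\lambda_1\lambda_2,\qquad A^2=h^2-\sum_{i<j}q_iq_j=\frac12\sum_i q_i^2-h^2. \tag{1}$$
We define the *shape factor* $R$ by
$$\int_T|E|^p=\kappa_p^p\,R\,A^{p+1}. \tag{2}$$

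Thus $R$ is the mean of $|E|^p$ divided by $(\kappa_pA)^p$. By (1), it is a continuous function of $q=(q_1,q_2,q_3)$ on the cone where $A^2>0$. It is invariant under permutations of $q$ and under multiplication of $q$ by nonzero numbers. On the unit sphere, the mean of $|E|^p$ is bounded away from zero, so $R\to\infty$ as $A\to0$. Consequently, $R$ attains its minimum.

Up to order and sign, $q$ is nonnegative, or of the form $(a,0,-c)$, or of the form $(a,b,-c)$, where $a,b,c>0$. We call the last case *generic* and begin with the other two.

**Lemma 3.1** (Non-generic simplices) *If $q$ is not generic, then $R\ge1$, with equality exactly for swords. Moreover, $R(1,0,0)=2^p$.*

**Proof** Let $q=(a,0,-c)$ with $a,c\ge0$ and $a+c>0$, so that $A=(a+c)/2$. For a uniformly distributed point of $T$, we have $E=t(1-t)Z$. Here $t=1-\lambda_2$ has density $2t$, and $Z$ is independent of $t$ and uniform on $[-c,a]$. By symmetry, $\int_0^12t\cdot t^p(1-t)^p\,dt=B_p$. Hence
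$$R=\frac{(a^{p+1}+c^{p+1})/2}{((a+c)/2)^{p+1}}\ge1,$$
with equality if and only if $a=c$. For $c=0$, the value is $2^p$.

If $q_1\ge q_2\ge q_3\ge0$, then $E\ge q_1\lambda_2\lambda_3$ and $4A^2=q_1^2+(q_2-q_3)^2-2q_1(q_2+q_3)\le q_1^2$. Therefore $R\ge R(1,0,0)>1$. $\square$

For generic $q=(a,b,-c)$, we introduce parameters $\alpha,\beta$ by
$$\tanh\alpha=\frac{a-b+c}{2A},\qquad \tanh\beta=\frac{b-a+c}{2A}.$$
They are well defined and depend smoothly on $q$, since $4A^2-(a-b+c)^2=4bc$ and $4A^2-(b-a+c)^2=4ac$. These identities also give $\cosh^2\alpha=A^2/(bc)$ and $\cosh^2\beta=A^2/(ac)$. From $\tanh\alpha+\tanh\beta=c/A$, we get $\sinh(\alpha+\beta)=A/\sqrt{ab}$. After multiplying $q$ by $A^2/(abc)$, we may thus assume
$$a=\cosh^2\alpha,\qquad b=\cosh^2\beta,\qquad c=\sinh^2(\alpha+\beta),\qquad \alpha+\beta>0. \tag{3}$$

**Lemma 3.2** (Generic simplices) *In the normalization (3), let*
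$$M_p:=\int_{-\beta}^{\alpha}\cosh^{2p+2}s\,ds+\int_0^{\alpha+\beta}\sinh^{2p+2}s\,ds .$$
*Then $A=M_0$ and $R=(p+1)M_p/A^{p+1}$.*

**Proof** Put $v:=(-\frac12,-\frac12)$ and $w(s):=\frac12(e^{2s},e^{-2s})$. Then
$$w(s)-v=\cosh s\,(e^s,e^{-s}),\qquad w(s)-w(-\beta)=\sinh(s+\beta)\,(e^{s-\beta},-e^{\beta-s}).$$
So the simplex $T$ with vertices $v,w(\alpha),w(-\beta)$ has edge products $a,b,-c$. Its vertices lie on the hyperbola $xy=\frac14$, whence $E=\frac14-xy$.

The rays $v+t(w(s)-v)$ with $-\beta\le s\le\alpha$ sweep out $T$, and along them $E=t(1-t)\cosh^2s$. Since $E\le0$ on the edge opposite to $v$, each ray leaves $T$ at some $t\ge1$. The area element is $2t\cosh^2s\,dt\,ds$. Hence the part $t\le1$ contributes $B_p\int_{-\beta}^\alpha\cosh^{2p+2}s\,ds$ to $\int_T|E|^p$.

The rest of $T$ is the convex region between the arc $w([-\beta,\alpha])$ and its chord. It is swept out by the segments from $w(-\beta)$ to $w(s)$. On these, $|E|=t(1-t)\sinh^2(s+\beta)$, and the area element is $2t\sinh^2(s+\beta)\,dt\,ds$.

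Altogether, $\int_T|E|^p=B_pM_p$. The same computation with exponent $0$ gives $A=M_0$. $\square$

### 3.2 Solving the Optimal Simplex Problem and a General Lower Bound

We now locate the stationary points of $R$ on the half-plane $\alpha+\beta>0$. Writing $M:=M_p$, we have
$$dM=(a^{p+1}+c^{p+1})\,d\alpha+(b^{p+1}+c^{p+1})\,d\beta,\qquad dA=(a+c)\,d\alpha+(b+c)\,d\beta. \tag{4}$$
We call a point *balanced* if
$$\Lambda:=\frac{a^{p+1}+c^{p+1}}{a+c}=\frac{b^{p+1}+c^{p+1}}{b+c}.$$
For balanced points, we set
$$L:=\frac{\Lambda}{A^p},\qquad W:=(p+1)M-\Lambda A=A^{p+1}(R-L).$$
The quantity $L$ is invariant under scaling of $q$, whereas $W$ always refers to the normalization (3).

By (4), *a point is stationary if and only if it is balanced and $W=0$.* Along a smooth curve of balanced points, we have $dM=\Lambda\,dA$ and therefore
$$dW=-A^{p+1}\,dL. \tag{5}$$
The balanced points form two families.

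**The symmetric family.** Every point with $a=b$, that is, with $\alpha=\beta$, is balanced. We use the parameter $r:=c/a=4\sinh^2\alpha$ and obtain
$$a=1+\frac r4,\quad A=\frac{r^{1/2}(4+r)^{3/2}}8,\quad \Lambda=a^p\,\frac{1+r^{p+1}}{1+r},\quad L=\frac{1+r^{p+1}}{1+r}\Big(\frac4{r(r+4)}\Big)^{p/2}. \tag{6}$$
Since $M=\int\Lambda\,dA$, the equation $W(\rho)=0$ reads
$$2(p+1)\int_0^\rho(1+s^{p+1})(4+s)^{p+1/2}\frac{ds}{\sqrt s}=\frac{1+\rho^{p+1}}{1+\rho}\,\sqrt\rho\,(4+\rho)^{p+3/2}. \tag{7}$$

**Lemma 3.3** (Symmetric family) *The function $W(r)$ has at most one zero $\rho>0$. If there is one, then $\rho>1$, and $W$ is positive before it and negative after it. Otherwise, $W$ is positive.*

**Proof** Multiplying $L'/L$ by $(1+r^{p+1})(1+r)(r+4)$ gives
$$(2p+1)r^{p+1}+(2p+4)r^p-(p+1)r-(3p+4)-2p/r.$$
For $r\le1$, this is at most $pr-p-2p/r<0$. For $r\ge1$, it increases strictly to infinity. By (5), $W$ thus increases strictly up to some point beyond $1$ and decreases strictly afterwards. Finally, $W(0+)=0$. $\square$

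Let $r_p>1$ be the unique positive solution of
$$r^p=1+p+p/r. \tag{8}$$
By (6), $\Lambda-(p+1)a^p$ has the sign of $r-r_p$.

**Lemma 3.4** (Second-order condition) *A stationary point of the symmetric family with $r>r_p$ is not a local minimizer of $R$.*

**Proof** At such a point, $M=\Lambda A/(p+1)>a^pA$. Consider the path $\delta\mapsto(\alpha+\delta,\alpha-\delta)$. By (4), we have $M'=a^{p+1}-b^{p+1}$ and $A'=a-b$ along it. At $\delta=0$, both vanish, $A''>0$ and $M''=(p+1)a^pA''$. Hence
$$(\log R)''=(p+1)A''\Big(\frac{a^p}M-\frac1A\Big)<0.\qquad\square$$

**The asymmetric family.** Now let a balanced point have $a\ne b$, say $a>b$. If we scale $q$ so that $\Lambda=1$, the balance condition becomes
$$a-a^{p+1}=b-b^{p+1}=c^{p+1}-c=:\eta. \tag{9}$$
The function $z-z^{p+1}$ is strictly concave and takes its maximum $\eta_*$ at $z_*:=(p+1)^{-1/p}$. So these points form one smooth curve, parametrized by $\eta\in(0,\eta_*)$, on which $b<z_*<a<1<c$.

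As $\eta\to0$, we have $q\to(1,0,-1)$ and $L\to1$. As $\eta\to\eta_*$, both $a$ and $b$ tend to $z_*$. Since $\Lambda=1=(p+1)z_*^p$, the curve then converges to the symmetric point $r=r_p$.

The exponent $2$ enters through the next two lemmas, which are proved in Appendices A and B.

**Lemma 3.5** (Junction of the families) *For $p\ne2$, the number $W(r_p)$ has the sign of $2-p$.*

**Lemma 3.6** (Asymmetric family) *For $p\ne2$, the derivative $dL/d\eta$ has the sign of $2-p$ on $(0,\eta_*)$.*

**Theorem 3.7** (Optimal simplices)

(a) *If $0<p<2$, then $R\ge1$, with equality exactly for swords.*

(b) *If $p=2$, then $R\ge1$, with equality exactly if $q_1+q_2+q_3=0$.*

(c) *If $p>2$, then (7) has a unique positive solution $\rho_p$, and $1<\rho_p<r_p$. We have $R\ge\Gamma_p^{-p}$, where*
$$\Gamma_p:=\frac{\sqrt{\rho_p^2+4\rho_p}}2\,\Big(\frac{1+\rho_p}{1+\rho_p^{\,p+1}}\Big)^{1/p}>1.$$
*Equality holds exactly if the edge products are, up to order, a multiple of $(1,1,-\rho_p)$.*

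**Proof** (a) Lemma 3.5 gives $W(r_p)>0$. By Lemma 3.6 and (5), $W$ decreases in $\eta$. Thus $W>W(r_p)>0$ on the asymmetric family, which therefore contains no stationary point. By Lemma 3.3, a symmetric stationary point has $r>r_p$, and by Lemma 3.4 it is not a minimizer. So the minimum of $R$ is attained only at non-generic points, and Lemma 3.1 applies.

(b) The means of $\lambda_1^2\lambda_2^2$ and $\lambda_1^2\lambda_2\lambda_3$ are $1/90$ and $1/180$. With (1), this yields $R=1+3h^2/A^2$.

(c) Now $W(r_p)<0$, so Lemma 3.3 provides the unique zero $\rho_p\in(1,r_p)$. On the asymmetric family, $L$ decreases and $W$ increases in $\eta$, so $W<W(r_p)<0$ there. Hence $\rho_p$ is the only generic stationary point.

Since $L$ decreases from the limit $1$ along the asymmetric family, we also have $R(r_p)<L(r_p)<1$. By Lemma 3.1, every minimizer of $R$ is therefore generic. It must be $\rho_p$, where $R=L=\Gamma_p^{-p}$, and this value is less than $1$. $\square$

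From now on, we put $\Gamma_p:=1$ for $p\le2$.

**Corollary 3.8** (Lower bound) *Every triangulation $\mathcal T$ of a polygon $P$ satisfies*
$$\varepsilon_p(\mathcal T)\ge\frac{\kappa_p}{\Gamma_p}\cdot\frac{A(P)^{1+1/p}}{|\mathcal T|}.$$
*Equality holds if and only if all simplices minimize $R$ and have the same area.*

**Proof** Sum (2) over $\mathcal T$, and use Theorem 3.7 and the strict convexity of $A\mapsto A^{p+1}$. $\square$

### 3.3 Optimality of Crossing Swords for $p\le2$

We use the strip version of crossing swords [3, Algorithm 2], indexed by $n\in\mathbb N$. To obtain $\mathcal C_n$, cut $\lfloor n/4\rfloor$ vertical strips of width $4/n$ from $U$ and draw both diagonals in each. Then proceed according to $n$ modulo $4$:

- If $n\equiv1$, draw one diagonal in the remaining strip.
- If $n\equiv2$, join the midpoint of the top side of the remaining strip to its two bottom corners.
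- If $n\equiv3$, take $\mathcal C_n:=\mathcal C_{n+1}$ instead.

**Lemma 3.9** (Error of crossing swords) *We have $|\mathcal C_n|=n$ if $4\mid n$, and $|\mathcal C_n|=n+1$ otherwise. For all $p$ and all $n\not\equiv3\pmod4$, we have $\varepsilon_p(\mathcal C_n)=\kappa_p/n$.*

**Proof** If $4\mid n$, then $\mathcal C_n$ consists of $n$ swords of area $1/n$. If $n\equiv1,2$, it consists of $n-1$ such swords and two right triangles of area $1/(2n)$ with axis-parallel legs. By Lemma 3.1, each sword contributes $\kappa_p^pn^{-p-1}$ to $\int|E|^p$, and each of the two right triangles contributes half as much. $\square$

**Theorem 3.10** *Let $0<p\le2$.*

(a) *If $4\mid n$, then $\mathcal C_n$ has the least $L_p$-error among all triangulations of $U$ with at most $n$ simplices.*

(b) *For every $\varepsilon>0$ and $n:=\lceil\kappa_p/\varepsilon\rceil$, we have $\varepsilon_p(\mathcal C_n)\le\varepsilon$ and*
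$$n\le N_p(\varepsilon)\le|\mathcal C_n|\le n+1.$$

(c) *For $p<2$, the triangulations of $U$ with $\varepsilon_p(\mathcal T)=\kappa_p/|\mathcal T|$ are exactly the following. Take a uniform $i\times j$ grid, draw both diagonals in each cell, and flip any set of interior axis-parallel edges.*

**Proof** Parts (a) and (b) follow from Corollary 3.8 and Lemma 3.9.

In (c), equality holds exactly if all simplices are swords of the same area. This is true for the listed triangulations.

Conversely, let $\mathcal T$ consist of swords of equal area. The legs of a sword are $\pm(u,v)$ and $\pm(u,-v)$ for some $u,v>0$. Its base is $\pm(2u,0)$ or $\pm(0,2v)$, and its area is $uv$. Two swords of equal area with a common edge thus have the same pair $(u,v)$, so this pair is constant on $\mathcal T$. The sides of $U$ are composed of bases, which gives $2ui=2vj=1$ for some $i,j\in\mathbb N$.

Since the origin is a vertex, all vertices have the form $(ku,lv)$ with $k+l$ even. Each simplex is therefore half of a rhombus with vertices $((k\pm1)u,lv)$ and $(ku,(l\pm1)v)$, where now $k+l$ is odd. These rhombi tile the plane. Those centered on $\partial U$ contribute their inner half, and those contained in $U$ are split along one of their two diagonals. This is the stated description. $\square$

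### 3.4 Approximation Quality of Crossing Swords for $p>2$

**Theorem 3.11** *Let $2<p<\infty$ be fixed. As $\varepsilon\to0$,*
$$\frac{\kappa_p}{\Gamma_p\,\varepsilon}\le N_p(\varepsilon)\le\frac{\kappa_p}{\Gamma_p\,\varepsilon}+O(\varepsilon^{-1/2}).$$
*Consequently, $|\mathcal C_n|/N_p(\varepsilon_p(\mathcal C_n))\to\Gamma_p>1$, and only finitely many $\mathcal C_n$ are optimal. Moreover, $\Gamma_p\to\sqrt5/2$ as $p\to\infty$.*

**Proof** The lower bound is Corollary 3.8. For the upper bound, let $T$ be a simplex of area $1$ that minimizes $R$. As in [10], tile the plane edge-to-edge by translates of $\delta T$ and $-\delta T$. Intersect this tiling with $U$. Only $O(1/\delta)$ tiles are cut, and each leaves a convex polygon with at most seven vertices. Triangulating these polygons by diagonals yields a triangulation $\mathcal T$ of $U$.

The cut tiles have total area $O(\delta)$, and $|E|=O(\delta^2)$ on them by (1). Hence
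$$|\mathcal T|\le\delta^{-2}(1+O(\delta)),\qquad \varepsilon_p(\mathcal T)\le\frac{\kappa_p}{\Gamma_p}\,\delta^2(1+O(\delta)).$$
Choosing $\delta$ so that the second bound equals $\varepsilon$ proves the upper bound. The limit of the ratio follows with Lemma 3.9.

Finally, (8) gives $r_p^p<1+2p$, so $\rho_p\to1$ as $p\to\infty$. From $1<\rho_p<r_p$, we also get $1<(1+\rho_p^{\,p+1})/(1+\rho_p)<p+1$. The formula for $\Gamma_p$ now yields the limit $\sqrt5/2$. $\square$

For even $p$, Eq. (7) reduces to a polynomial equation. For example, $\rho_4$ is the real root of $2\rho^3-5\rho^2+8\rho-8$. Table 1 lists some rounded values.

**Table 1** Optimal shape and asymptotic approximation ratio of crossing swords

| $p$ | $<2$ | $4$ | $6$ | $8$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\rho_p$ | (swords) | 1.573 | 1.398 | 1.301 | 1 |
| $\Gamma_p$ | 1 | 1.038 | 1.059 | 1.072 | 1.118 |

The limiting edge products $(1,1,-1)$ are those of the simplices of Pottmann et al. [10]. Clipping their tiling in the same routine way shows that crossing swords is not optimal for the maximum error either, once $n$ is large.

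**Remark 3.12** (General saddle functions) Let $1\le p<\infty$, and let $G$ be a $C^2$-function on a compact polygon $P$. Let $K(z)$ be the infimum, over simplices of area $1$, of the $L_p$-interpolation error of the quadratic Taylor polynomial of $G$ at $z$. Mirebeau [8, Theorems 1.1 and 1.2] proves that there are pwl. interpolations $g_N$ on $N$ simplices with
$$\limsup_{N\to\infty}N\|G-g_N\|_{L_p(P)}\le\|K\|_{L_{p/(p+1)}(P)}.$$
He also proves that the limit inferior is at least this value for all triangulations whose simplices have diameter $O(N^{-1/2})$.

Every indefinite quadratic form is linearly equivalent to $xy$. Theorem 3.7 therefore gives
$$K=\frac{\kappa_p}{\Gamma_p}\sqrt{|\det\nabla^2G|}\qquad\text{wherever }\det\nabla^2G<0.$$
For instance, if this holds on all of $P$, the sharp constant for $p=1$ is $\frac1{12}\big(\int_P|\det\nabla^2G|^{1/4}\big)^2$.

## 4 Conclusion

We have determined the optimal simplices for interpolating $xy$ with respect to every $L_p$-error with $0<p<\infty$. Unlike in the definite case, their shape depends on $p$, and it jumps at $p=2$. For $p\le2$, crossing swords cannot be improved by more than one simplex, and not at all when its number of simplices is divisible by four. For $p>2$, the possible improvement is asymptotically the factor $\Gamma_p$. We have not decided which of the two values in Theorem 3.10(b) occurs for each $\varepsilon$, and we have not treated approximations that may deviate from $F$ at the vertices.

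## Appendix A: The Junction of the Two Families

In both appendices, we use that $p\mapsto(1+\gamma p)^{1/p}$ is convex for each $\gamma>0$. Indeed, its logarithm is the convex function $\int_0^\gamma(1+pt)^{-1}dt$.

**Lemma A.1** *If $p>2$, then $\frac6{p+1}<r_p<2$. If $p<2$, then $2<r_p<\frac{16-2p}{4+p}<4$.*

**Proof** Write $r:=r_p$. Equation (8) is equivalent to $\int_1^rs^{p-1}ds=1+1/r$. Hence $r_p$ decreases strictly in $p$, and $r_2=2$.

Let $p>2$, and put $p':=6/r-1$. Since $t^{1/t}$ increases on $[1,2]$,
$$r^{p'+1}=r^{6/r}<8<5+6/r=(p'+1)r+p'.$$
Thus $r<r_{p'}$, which means $p>p'$, as claimed.

Let $1\le p<2$. From (8), $r>2$ and convexity, we get
$$r<(1+\tfrac32p)^{1/p}\le3-\tfrac p2\le\frac{16-2p}{4+p}.$$

Let $p<1$. If $r\le14/5$, there is nothing to prove. Otherwise, (8) and convexity give
$$r<(1+\tfrac{19}{14}p)^{1/p}\le(1-p)e^{19/14}+\tfrac{33}{14}p<4-\tfrac32p\le\frac{16-2p}{4+p},$$
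where we used $19/14<\log4$. $\square$

**Proof of Lemma 3.5** We write $r:=r_p$ and denote the parameter of the symmetric family by $s\in(0,r]$. Put $Y:=a^pA$ and $V:=M-Y$. Then $V(0+)=0$ and $W(r)=(p+1)V(r)$.

From (6) and $M'=\Lambda A'$, we obtain
$$V'=\frac{Y}{s+4}\,(2s^p-2-p),\qquad \Big(\frac{sY}{s+2}\Big)'=\frac Y{s+4}\Big(p+2-\frac{2p}{s+2}+\frac4{(s+2)^2}\Big).$$
We add to $V$ a term that vanishes at both endpoints. With $u:=(s/r)^p$ and $\omega:=\frac{(r+2)^2}{r(r+4)}$, let
$$\tilde V:=V+\omega\,(1-u)\,\frac{sY}{s+2}.$$
Then $\tilde V(0+)=0$ and $\tilde V(r)=V(r)$. By (8),
$$2s^p-2-p=\omega pu\,\frac{r+4}{r+2}-\omega(p+2)(1-u)\Big(1-\frac4{(r+2)^2}\Big).$$
Using $su'=pu$, we find for $0<s<r$ that
$$\tilde V'=\frac{2\omega Y(1-u)}{(s+2)(s+4)}\,\Phi(p),$$
where, with $r$ and $s$ held fixed,
$$\Phi(\nu):=\frac2{s+2}-\nu+\frac{2(\nu+2)(s+2)}{(r+2)^2}-\frac{r-s}{r+2}\cdot\frac{\nu}{(r/s)^\nu-1}.$$
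It suffices to show that $\Phi(p)$ has the sign of $2-p$.

**The value at $\nu=2$.** A direct computation gives
$$\Phi(2)=\frac{2-r}{2(r+2)}\,J,\qquad J:=\frac{(s+2)(r+6)}{r+2}-\frac{s^2(r+s+4)}{(s+2)(r+s)}.$$
Since $r+s+4\ge2(s+2)$, we have
$$6-J\ge(r-s)\Big(\frac{r+6}{r+2}-\frac{r+2s}{r+s}\Big).$$
The first fraction exceeds $3/2$ because $r<4$, and the second is at most $3/2$. Hence $J\le6$.

**The derivative in $\nu$.** For $t>0$, the derivative of $t/(e^t-1)=\frac t2\coth\frac t2-\frac t2$ exceeds $-\frac12$. Therefore
$$\Phi'(\nu)\le-1+\frac{2(s+2)}{(r+2)^2}+\frac{r-s}{2(r+2)}.$$
The right-hand side is affine in $s$. For $r>2$, it is largest at $s=0$, where it is at most $-\frac12$. For $r<2$, it is largest at $s=r$, where it equals $-\frac r{r+2}$.

Combining these bounds with Lemma A.1, we conclude that
$$\Phi(p)\ge\frac{2-p}2-\frac{3(r-2)}{r+2}>0\quad\text{for }p<2,\qquad \Phi(p)\le\frac{6-(p+1)r}{r+2}<0\quad\text{for }p>2.\qquad\square$$

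## Appendix B: Monotonicity Along the Asymmetric Family

Here $p\ne2$, and $q=(a,b,-c)$ is scaled as in (9). Thus $L=A^{-p}$ and $|q_i|^p=1-\eta/q_i$. With $m:=abc$, identity (1) gives
$$Q(z):=\prod_i(z-q_i)=z(z-h)^2-A^2z+m.$$

**Lemma B.1** *Let $\tau:=(a+b-c)/\eta$. Then $\tau\le2-4/p$ if $p>2$, and $\tau\ge2-4/p$ if $p<2$.*

**Proof** By convexity, $\eta=c^{p+1}-c\ge p(c-1)$, so $c\le1+\eta/p$.

**Case $p\le1$.** Bernoulli's inequality gives $a=(1-\eta/a)^{1/p}\ge1-\eta/(pa)$. By convexity in $p$, we have $1/a<(1+p)^{1/p}\le3-p$. Together with $b>\eta$, this yields
$$\tau\ge-\frac{3-p}p+1-\frac1p=2-\frac4p.$$

**Case $1\le p\le3/2$.** The mean of the convex function $z^p$ over $[b,a]$ is at most its mean over the concentric interval $[0,a+b]$. Hence $1=\frac{a^{p+1}-b^{p+1}}{a-b}\le(a+b)^p$, and $\tau\ge-1/p\ge2-4/p$.

**Case $p\ge3/2$.** Put $k:=2/p$ and $u_i:=|q_i|^p$, so that $q_i^2=u_i^k$ and $1/q_i=(1-u_i)/\eta$. Dividing $Q(q_i)=0$ by $q_i$ shows that
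$$u_i^k\,(1-\tau+\tau u_i)=q_i^2-2hq_i=A^2-h^2-m/q_i$$
is an affine function of $u_i$. So the second divided difference of $(1-\tau)u^k+\tau u^{k+1}$ at the knots $b^p<a^p<c^p$ vanishes.

By Peano's formula, the second divided difference of a function $g$ equals $\int g''\psi$, where $\psi\ge0$ is a hat function with these knots. Consequently,
$$\tau\,\big((k+1)\bar u+1-k\big)=1-k,\qquad \bar u:=\frac{\int u^{k-1}\psi\,du}{\int u^{k-2}\psi\,du}.$$
It suffices to prove $\bar u\ge u_*:=\frac{2k-1}{2k+2}$. The factor of $\tau$ is then at least $\frac12$, so $\tau$ lies between $0$ and $2(1-k)=2-4/p$.

For $p\ge4$, we have $u_*\le0$ and are done. Let $3/2\le p<4$, so that $0<u_*<1$. Put $t:=a^p$, and let $\psi_0$ be the Peano kernel for the knots $0<t<1$. Since $b^p>0$ and $c^p>1$, the ratio $\psi/\psi_0$ is nondecreasing on $(0,1)$. If $\theta\ge0$ is its value at $u_*$, then
$$\int u^{k-2}(u-u_*)\,\psi\,du\ \ge\ \theta\int u^{k-2}(u-u_*)\,\psi_0\,du.$$

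The last integral converges at $0$. It is the divided difference at $0,t,1$ of $g(u)=\frac{u^{k+1}}{k(k+1)}-\frac{u_*u^k}{k(k-1)}$, which equals
$$\frac1{1-t}\int_t^1\Big(\frac gu\Big)'du=\frac1{(1-t)(k+1)}\int_t^1u^{k-2}\Big(u-1+\frac p4\Big)du. \tag{10}$$
As $k>\frac12$, the mean of $u$ over $[t,1]$ with weight $u^{k-2}$ is at least its mean with weight $u^{-3/2}$. The latter equals $\sqrt t$, and $\sqrt t>(1+p)^{-1/2}$.

Finally, $(1+p)^{-1/2}>1-p/4$, because $(1+p)(1-p/4)^2$ decreases on $[3/2,4]$ from the value $125/128$. So (10) is positive, and $\bar u\ge u_*$ follows. $\square$

**Proof of Lemma 3.6** We use the parameter $\zeta:=(p+1)\eta/p\in(0,z_*)$, and primes denote derivatives with respect to $\zeta$. Since $L=A^{-p}$, we have to show that $(A^2)'$ has the sign of $p-2$.

**Step 1: The derivative.** We have $(p+1)|q_i|^p-1=p(q_i-\zeta)/q_i$. Together with $b<z_*<a$, this gives $b<\zeta<a$ and hence $Q(\zeta)<0$. Differentiating (9), we obtain
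$$(p+1)q_i'=\frac{q_i}{\zeta-q_i},\qquad (p+1)m'=m\ell,\qquad (p+1)h'=\frac{\zeta\ell-3}2,$$
where
$$\ell:=\sum_i\frac1{\zeta-q_i}=\frac{(\zeta-h)(3\zeta-h)-A^2}{Q(\zeta)}.$$
By (1), $(A^2)'=\sum_i(q_i-h)q_i'$. It follows that
$$(p+1)(A^2)'=\zeta(\zeta-h)\ell-(3\zeta-h)=\frac{H}{Q(\zeta)},\qquad H:=2A^2\zeta^2-(3\zeta-h)m. \tag{11}$$
Thus we must show that $H$ has the sign of $2-p$.

**Step 2: An auxiliary function.** Let $\xi:=h/\zeta$. Since $2h<b<\zeta$, we have $\xi<\frac12$. Lemma B.1 says that $\xi\le\frac{p-2}{p+1}$ for $p>2$, and that $\xi\ge\frac{p-2}{p+1}$ for $p<2$. Define
$$\Theta:=(3-2\xi)\Big(p+1-\frac3{1-\xi}\Big)+\xi=(p-2)(3-2\xi)-\frac{\xi(8-5\xi)}{1-\xi}.$$
Then $\Theta$ has the sign of $p-2$. This follows from the first expression if $\xi$ has the sign of $p-2$, and from the second expression otherwise. The same argument applies to the limit values as $\zeta\to z_*$.

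**Step 3: Zeros of $H$.** At a zero of $H$, Eq. (11) gives
$$(A^2)'=0,\qquad \zeta\ell=\frac{3-\xi}{1-\xi},\qquad 2A^2\zeta=(3-\xi)m.$$
Inserting this into $H'=4A^2\zeta-3m+h'm-(3\zeta-h)m'$ yields
$$\frac{(p+1)H'}m=(p+1)(3-2\xi)+\frac{\xi-(3-\xi)^2}{1-\xi}=\Theta.$$
So $H'$ has the sign of $p-2$ at every zero of $H$.

**Step 4: The right endpoint.** Write $a=\mu(1+\delta)$ and $b=\mu(1-\delta)$, so that $\delta\to0$ as $\zeta\to z_*$. By (9),
$$\zeta=\frac{p+1}p\cdot\frac{ab\,(a^p-b^p)}{a^{p+1}-b^{p+1}}=\mu\Big(1-\frac{p+2}3\,\delta^2+O(\delta^4)\Big).$$
Therefore
$$\zeta\ell=\frac{\zeta\,(a+b-2\zeta)}{(a-\zeta)(\zeta-b)}+\frac\zeta{\zeta+c}\ \longrightarrow\ \frac{2(p+2)}3+\frac1{1+r_p}.$$
In the limit, $1+r_p=3-2\xi$. By (11), $(p+1)(A^2)'$ thus converges to the limit value of
$$\frac{2\zeta(1-\xi)}{3(3-2\xi)}\,\Theta,$$
which has the sign of $p-2$. Hence $H$ has the sign of $2-p$ near $z_*$.

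Suppose that $H$ has a zero in $(0,z_*)$. Then it has a largest one, and it has the sign of $2-p$ to the right of that zero. This contradicts Step 3. So $H$ has the sign of $2-p$ throughout. $\square$
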